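# A short proof that distributional lattice grammars can be learned efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional lattice grammars describe a class of languages that includes all regular languages and some that are not context-free. The main theorem of Clark (2010) says that this class can be identified in the limit from positive examples and membership queries, in polynomial update time. We give a self-contained proof that rests on two short inductions about sets of strings and uses no lattice theory. We also show that the algorithm as printed fails on the language $\{\lambda,a\}$. A change to one line repairs it, and the proof covers the whole class.

## 1 Introduction

A proof that a grammar induction algorithm works must show that its hypotheses eventually generate enough strings, and that they eventually stop generating too many. In distributional learning these two tasks are divided between contexts and substrings. Clark, Eyraud and Habrard (2010) use this division for contextual binary feature grammars, and Yoshinaka (2015) gives a uniform account of many algorithms of this kind. The usual proof follows individual grammar rules, showing that the necessary ones appear and the wrong ones disappear. Efficiency then depends on fixed bounds on the grammar, as with conjunctive grammars (Yoshinaka, 2019) or graph clause systems (Shoudai et al., 2026).

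The theorem of Clark (2010) on distributional lattice grammars (DLGs) needs no such bound: one polynomial serves for the entire class. The only proof we know is the original one, which has eleven lemmas. It constructs two maps between concept lattices, proves inequalities relating each map to meet and concatenation, derives two monotonicity properties, and shows that a limit lattice is reached at a finite stage.

In this paper we remove these steps. We keep only the set of strings in each concept, and compare the hypothesis directly with the target. One induction then shows that it generates no more than the target, and another that it generates no less. The representation, the algorithm, the classification of pairs of strings and the plan of showing that the contexts converge first are all Clark's. Identifying a concept with its set of objects is standard in formal concept analysis (Ganter and Wille, 1999).

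One correction is unavoidable, because the theorem is false for the algorithm exactly as printed. That algorithm collects only substrings of the examples, but it may need a string that occurs in no sentence. We therefore also collect one-letter extensions of substrings, a device familiar from Angluin (1987). The grammars, the class of languages and the learning model are unchanged. We know of no earlier report of this failure; the correction by Leiß (2014) concerns a different algorithm of Clark's, for context-free grammars.

Sections 2 and 3 give the definitions, and Section 4 the two inductions. Section 5 fixes the learning model. Section 6 proves the theorem, and then gives the counterexample and a condition under which the printed algorithm is correct as it stands.

## 2 Basic definitions

Let $\Sigma$ be a finite non-empty alphabet and $\lambda$ the empty string. Fix a non-empty target language $L\subseteq\Sigma^*$.

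A *context* is a pair of strings $f=(l,r)$, and $f\odot x$ denotes $lxr$. Concatenation and $\odot$ extend to sets elementwise. We say that $f$ *accepts* a string $x$ if $f\odot x\in L$, and that it accepts a set if it accepts every member. For a set of strings $X$, put

$$Sub(X)=\{x\mid lxr\in X\text{ for some }l,r\},\qquad Con(X)=\{(l,r)\mid lxr\in X\text{ for some }x\}.$$

We write $Sub(w)$ for $Sub(\{w\})$. A *split* of $w$ is a factorisation $w=uv$ with $u,v\neq\lambda$.

## 3 Lattice grammars

Let $K$ be a set of strings containing $\Sigma\cup\{\lambda\}$, and let $F$ be a finite set of contexts containing $(\lambda,\lambda)$. For $X\subseteq\Sigma^*$, put

$$\mathrm{cl}(X)=\{x\in K\mid \text{every } f\in F \text{ that accepts } X \text{ also accepts } x\}.$$

**Definition 1.** The grammar $G=\langle K,L,F\rangle$ assigns to each string $w$ the set

$$S(w)=\begin{cases}\mathrm{cl}(\{w\}) & \text{if } |w|\le 1,\\[4pt] \displaystyle\bigcap_{\text{splits } w=uv}\mathrm{cl}\big(S(u)S(v)\big) & \text{otherwise.}\end{cases}$$

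Its language is $L(G)=\{w\mid S(w)\subseteq L\}$.

Since $S(w)\subseteq K$, the grammar consults $L$ only through the table $D=L\cap(F\odot KK)$. For finite $K$ it is stored as the finite object $\langle K,D,F\rangle$ and called a DLG. We also allow $K=\Sigma^*$ in the analysis.

This is Clark's definition with the context components left out. His $X''$ is $\mathrm{cl}(X)$. For concepts with string sets $S_1$ and $S_2$, he defines the concatenation to have string set $(S_1S_2)''$, the meet to have string set $S_1\cap S_2$, and the order to be inclusion. Thus $S(w)$ is the string set of his $\phi_G(w)$. His membership condition $\phi_G(w)\le\mathcal C(\{(\lambda,\lambda)\})$ reads $S(w)\subseteq K\cap L$.

**Example 1.** Let $\Sigma=\{a\}$, $L=\{\lambda,a\}$, $F=\{(\lambda,\lambda)\}$ and $K=\Sigma^*$. Then $\mathrm{cl}(X)$ is $L$ if $X\subseteq L$, and $\Sigma^*$ otherwise. So $S(\lambda)=S(a)=L$. Every product $S(u)S(v)$ contains $aa$, so $S(w)=\Sigma^*$ for all longer $w$. Hence $L(G)=L$.

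## 4 Search

We now show what the learner must find: enough strings to prevent overgeneration, and enough contexts to prevent undergeneration.

Given $F$, the *row* of a string $x$ is $\rho(x)=\{f\in F\mid f\text{ accepts }x\}$. The *type* of a pair of strings $(u,v)$ is the triple $(\rho(u),\rho(v),\rho(uv))$. Let $T_F(K)$ be the set of types of pairs in $K\times K$. It has at most $8^{|F|}$ elements.

The first lemma adapts the idea of Clark's Lemma 8 so that it applies directly to a finite grammar.

**Lemma 1.** *Let $G=\langle K,L,F\rangle$, where $T_F(K)=T_F(\Sigma^*)$. Then $S(w)$ contains every $x\in K$ with $\rho(x)=\rho(w)$. Consequently $L(G)\subseteq L$.*

*Proof.* If $x\in K$ has the same row as some member of $X$, then $x\in\mathrm{cl}(X)$. This settles the case $|w|\le1$. For longer $w$, take any split $w=uv$, and choose $(y,z)\in K\times K$ of the same type as $(u,v)$. By induction on length, $yz\in S(u)S(v)$. Since $\rho(yz)=\rho(w)=\rho(x)$, we get $x\in\mathrm{cl}(S(u)S(v))$. The split was arbitrary, so $x\in S(w)$.

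Now let $w\in L(G)$. The type of $(w,\lambda)$ lies in $T_F(K)$, so some $x\in K$ has $\rho(x)=\rho(w)$. Then $x\in S(w)\subseteq L$. This row therefore contains $(\lambda,\lambda)$, and $w\in L$. $\square$

The second lemma takes the place of his six lemmas on monotonicity.

**Lemma 2.** *Let $G_*=\langle\Sigma^*,L,F_*\rangle$ and $G=\langle K,L,F\rangle$, where $F\supseteq F_*\cap Con(L)$. Then $L(G_*)\subseteq L(G)$.*

*Proof.* Write $\mathrm{cl}_*$ and $S_*$ for the operations of $G_*$. First,

$$X\subseteq Y\text{ and }Y\neq\emptyset\quad\text{imply}\quad\mathrm{cl}(X)\subseteq\mathrm{cl}_*(Y).\tag{1}$$

Indeed, a context in $F_*$ that accepts $Y$ lies in $Con(L)$, and hence in $F$. It accepts $X$, so it accepts every member of $\mathrm{cl}(X)$.

Lemma 1, applied to $G_*$, gives $w\in S_*(w)$, so these sets are non-empty. Now $S(w)\subseteq S_*(w)$ follows by induction on length. If $|w|\le1$, apply (1) to $\{w\}\subseteq\{w\}$. Otherwise apply it to $S(u)S(v)\subseteq S_*(u)S_*(v)$ for each split, and intersect. Thus $S_*(w)\subseteq L$ implies $S(w)\subseteq L$. $\square$

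## 5 Learning model

The class and the model are those of Clark (2010). The class is

$$\mathcal L_{\rm DLG}=\{L\mid L(\langle\Sigma^*,L,F_*\rangle)=L\text{ for some finite }F_*\}.$$

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. After each example the learner may ask whether strings of its choice belong to $L$, and must then output a grammar.

The learner *identifies $L$ in the limit* (Gold, 1967) if, on every presentation, its outputs are eventually one fixed grammar whose language is $L$. It has *polynomial update time* if the work at step $n$ is bounded by a fixed polynomial in $n$ and the greatest length $\ell$ of an example so far.

## 6 Learning algorithm

### 6.1 Algorithm

In Algorithm 1, all tables and types are obtained by membership queries.

> **Algorithm 1**
>
> Start with $K=K_2=\Sigma\cup\{\lambda\}$, $F=\{(\lambda,\lambda)\}$ and $E=\emptyset$. For each example $w_i$:
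>
> 1. Set $E\leftarrow E\cup\{w_i\}$.
> 2. Set $K_2\leftarrow K_2\cup Sub(w_i)\Sigma$.
> 3. If $E\not\subseteq L(\langle K,L,F\rangle)$, set $F\leftarrow Con(E)$ and $K\leftarrow K_2$.
> 4. Otherwise, if $T_F(K)\neq T_F(K_2)$, set $K\leftarrow K_2$.
> 5. Output $\langle K,L,F\rangle$.

The amendment is in line 2, where Clark has $Sub(w_i)$.

Line 4 is his distinguishability test: since $K\subseteq K_2$, comparing the sets of types is the same as comparing their sizes. We take rows relative to $F$, as his Lemma 7 does. His Section 7 refers back to that definition without writing the restriction to $F$. The restriction is needed, since without it $K$ would grow forever on the target $a^*$.

We begin with efficiency.

**Lemma 3.** *Algorithm 1 has polynomial update time.*

*Proof.* The first $n$ examples have at most $m=n(\ell+1)^2$ substrings and at most $m$ contexts. So $|F|\le m$ and $|K|\le|K_2|\le 1+|\Sigma|m$. It suffices to query the strings of $F\odot K_2K_2$, before and after any change to $F$. Each time there are at most $|F||K_2|^2$ of them, of length at most $3\ell+2$. The types and the output can be read from the answers.

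For line 3, compute $S(u)$ for the substrings $u$ of each example in order of length. This takes $O(n(\ell+1)^3)$ evaluations of $\mathrm{cl}$, each using $O(|F||K|^2)$ table lookups. $\square$

Next we show that the algorithm stops changing its hypothesis.

**Lemma 4.** *On any presentation of $L\in\mathcal L_{\rm DLG}$, the updates in lines 3 and 4 are made only finitely often.*

*Proof.* Choose a finite $F_*$ with $L(\langle\Sigma^*,L,F_*\rangle)=L$. From some step on, $Con(E)\supseteq F_*\cap Con(L)$. If line 3 makes an update after that, then by Lemma 2 every subsequent hypothesis generates all of $L$, and line 3 never makes another.

Once line 3 has stopped making updates, $F$ is fixed. Each update in line 4 then strictly enlarges $T_F(K)$, which has at most $8^{|F|}$ elements. $\square$

**Theorem 1.** *For every $L\in\mathcal L_{\rm DLG}$, Algorithm 1 identifies $L$ in the limit, in polynomial update time.*

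*Proof.* Lemma 3 gives the time bound. By Lemma 4, from some step on the output is a fixed grammar $G=\langle K,L,F\rangle$, and

$$E\subseteq L(G),\qquad T_F(K)=T_F(K_2).$$

The sets $E$ increase to $L$, so $L\subseteq L(G)$. The sets $K_2$ increase to $P=\{\lambda\}\cup Sub(L)\Sigma$, so $T_F(K)=T_F(P)$. By Lemma 1, it remains to show that $T_F(P)=T_F(\Sigma^*)$.

The set $P$ contains $Sub(L)$. If a component of a pair is not in $Sub(L)$, replace it by its shortest prefix that is not in $Sub(L)$. This prefix lies in $P$. The type is unchanged, because the two rows involving that component are empty both before and after. So every pair has the type of a pair in $P\times P$. $\square$

### 6.2 The algorithm as printed

This subsection is not needed for Theorem 1. It concerns the *printed algorithm*, which has $Sub(w_i)$ in line 2.

**Proposition 1.** *Over $\Sigma=\{a\}$, the language $L=\{\lambda,a\}$ belongs to $\mathcal L_{\rm DLG}$, but on every presentation of it, every output of the printed algorithm generates $a^*$.*

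*Proof.* Example 1 shows that $L\in\mathcal L_{\rm DLG}$. The printed algorithm always has $K=\{\lambda,a\}$. So $S(w)\subseteq K=L$ for every $w$. $\square$

The same failure occurs for every $L\neq\Sigma^*$ that contains $\Sigma$ and is closed under substrings, such as $a^*b^*$. The gap is in Clark's Lemma 11: the limit language is defined using all of $\Sigma^*$, whereas his learner draws $K$ from $Sub(L)\cup\Sigma$. The next proposition shows that this can matter only if some single context accepts all substrings of the language.

**Proposition 2.** *Let $L\in\mathcal L_{\rm DLG}$ and $P=Sub(L)\cup\Sigma$. If every context that accepts $P$ also accepts $\Sigma^*$, then the printed algorithm identifies $L$ in the limit, in polynomial update time.*

*Proof.* Lemmas 3 and 4 hold with the same proofs. As in Theorem 1, the final grammar $G$ satisfies $L\subseteq L(G)$ and $T_F(K)=T_F(P)$.

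If any context fails to accept a string $u$, then it fails to accept some $p\in P$ with $\rho(p)\supseteq\rho(u)$. For $u\in P$, take $p=u$. Otherwise $\rho(u)=\emptyset$, and the hypothesis supplies $p$.

We show by induction on $|w|$ that $S(w)$ contains every $x\in K$ with $\rho(x)\supseteq\rho(w)$. For $|w|\le 1$ this is the definition. For longer $w$, take a split $w=uv$, and suppose that $f=(l,r)\in F$ does not accept $w$. Using the preceding paragraph, replace $u$ by some $p\in P$ in the context $(l,vr)$, and then replace $v$ by some $q\in P$ in the context $(lp,r)$. Choose $(y,z)\in K\times K$ of the same type as $(p,q)$. Then $f$ does not accept $yz$, while $yz\in S(u)S(v)$ by induction. So every $f\in F$ that accepts $S(u)S(v)$ accepts $w$, and hence $x$. This proves the claim.

Finally, let $w\notin L$. Replacing $w$ in the context $(\lambda,\lambda)$ gives $p\in P\setminus L$ with $\rho(p)\supseteq\rho(w)$. Some $x\in K$ has the same row as $p$. Then $x\in S(w)\setminus L$, so $w\notin L(G)$. $\square$

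The condition holds whenever $Sub(L)=\Sigma^*$, as for the Dyck language. It also holds whenever no context accepts all of $P$, as for $\{a^nb^n\mid n\ge0\}$ or any language that leaves a letter of $\Sigma$ unused. We do not claim that it is necessary.

## 7 Conclusion

The learnability of DLGs comes down to two facts. A grammar whose strings exhibit every type does not overgenerate, and a grammar containing the target's usable contexts does not undergenerate. Each is a short induction on sets of strings, and the two tests in the algorithm ensure that both inclusions eventually hold.

Like the original result, ours bounds the work at each step and does not bound the amount of data needed for convergence.
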